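# The Price of Balancing in Tensor Train Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor train (TT) has many factorizations, and an algorithm that works on the factors must choose among them. For matrices, the standard choice is the balanced factorization, which weight decay selects. Qin, Wakin and Zhu used left-orthogonal factors instead, and asked whether this constraint can be dropped and whether the ranks can be over-specified. We show that the choice of factors decides how recovery scales with the order $N$.

Our main result determines the sample complexity of weight decay, the factorized counterpart of nuclear norm minimization. For fixed mode size $d$ and target rank $r\ge2$, with unrestricted model ranks, the number of Gaussian measurements needed is $\exp(2\sqrt{N\log d\log r}+O(\log N))$. Adding the convex hull of the left-orthogonality constraint makes this number polynomial.

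Balancing also has a computational price. Gradient methods with preset coefficients can need exponentially many steps from balanced points arbitrarily close to a well-conditioned target of rank three. In contrast, a Riemannian gradient method on left-orthogonal factors has a basin, step size and linear rate that are independent of $N$, even with over-specified ranks.

## 1. Introduction

A tensor $\mathcal X\in\mathbb R^{d\times\cdots\times d}$ of order $N$ has $d^N$ entries. The TT format (Oseledets, 2011), known in physics as a matrix product state, stores it as
$$
\mathcal X(s_1,\dots,s_N)=X_1(s_1)\cdots X_N(s_N),\qquad X_i(s)\in\mathbb R^{r_{i-1}\times r_i},\quad r_0=r_N=1. \tag{1}
$$
When all $r_i\le r$, this takes at most $Ndr^2$ numbers. Up to a logarithm, the same number of Gaussian measurements $y=\mathcal A(\mathcal X^\star)$ determines such a tensor stably (Rauhut et al., 2017; Qin et al., 2024). To keep this economy during recovery, one optimizes over the factors $X_i$.

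For matrices, the theory of factorized recovery rests on *balanced* factors, for which $X=UV^\top$ and $U^\top U=V^\top V$. They have two benefits. First, they minimize the weight decay penalty $\|U\|_F^2+\|V\|_F^2$, whose minimum is twice the nuclear norm (Srebro et al., 2004). Weight decay therefore attains the optimal sample complexity without knowledge of the rank (Recht et al., 2010; Candès and Plan, 2011). Second, gradient descent from balanced factors converges locally at a dimension-free rate, with or without a balancing regularizer (Tu et al., 2016; Ma et al., 2021).

Balancing has been carried over to deeper models. Gradient flow preserves it (Du et al., 2018), and related conservation laws underlie the analysis of hierarchical tensor factorization by Razin et al. (2022). In deep matrix factorization, weight decay induces a Schatten quasi-norm that approaches the rank as the depth grows (Dai et al., 2021). Minimum-norm factors have also been proposed as a canonical form for tensor networks (Acuaviva et al., 2023).

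Qin et al. (2024) took another route. They constrained all factors but the last to be orthonormal, and proved local linear convergence of Riemannian gradient descent (RGD) with polynomial dependence on $N$. They introduced the constraint to remove scaling ambiguity and ease the analysis. They left open a theory for unconstrained factors and a theory for over-specified ranks, where they had observed linear convergence numerically. We address both questions.

**Challenges:** Balanced matrix factors can be read off from one singular value decomposition. For a tensor train, the balancing equations couple all $N$ factors, and no comparable formula is available for their solution or for the induced penalty. Moreover, a sharp result cannot afford to lose a constant at each factor, since such losses multiply along the train.

**Our contributions:**

- We determine the sample complexity of weight decay up to a polynomial factor (Theorems 4 and 5, Corollary 6). It is $\exp(2\sqrt{N\log d\log r})$. A lower bound $e^{c\sqrt N}$ holds for *every* well-conditioned target whose ranks are all at least two. With model ranks $r'\le e^{c\sqrt N}$, weight decay needs nearly as many measurements as the over-specified model has parameters.
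- We show that the same objective needs only polynomially many measurements once the first $N-1$ factors are constrained to be contractions (Theorem 7).
- We prove an exponential lower bound for local convergence from balanced factors (Theorem 3). Hence the matrix theorems of Tu et al. and Ma et al. have no TT analogue with polynomial dependence on $N$.
- We remove all dependence on $N$ from the local convergence of left-orthogonal RGD, and allow over-specified ranks (Theorem 8). Unconstrained gradient descent also has a polynomial rate if it *starts* from left-orthogonal factors (Corollary 9).

**Paper organization.** Section 2 relates factor norms to singular values. Section 3 treats the fully observed problem. Sections 4 and 5 treat sensing with weight decay and with left-orthogonal factors. Section 6 concludes. The proofs are in the appendices.

**Notations.** We assume $N,d\ge2$. Logarithms are natural, and $c,C$ are positive absolute constants unless stated otherwise. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$-th singular value. A list of factors is $\Theta=(X_1,\dots,X_N)$, its tensor is $[\Theta]$, and $\|\Theta\|_F^2=\sum_i\|X_i\|_F^2$. We say that $\Theta$ has *width* $r'$ if all its inner dimensions are at most $r'$.

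## 2. Preliminaries of Tensor Train Factorizations and Their Norms

### 2.1 Left-orthogonal and Balanced Factors

Let $L(X_i)$ stack the slices $X_i(s)$ vertically, and let $R(X_i)$ stack them horizontally. The unfolding $\mathcal X^{\langle i\rangle}$, of size $d^i\times d^{N-i}$, equals $X^{\le i}X^{\ge i+1}$, where
$$
X^{\le i}=(I_d\otimes X^{\le i-1})L(X_i),\qquad X^{\ge i}\cong L(X_i)X^{\ge i+1},\qquad X^{\le0}=X^{\ge N+1}=1. \tag{2}
$$
Here $\cong$ means equality after rearranging entries.

The *TT ranks* are $r_i=\operatorname{rank}\mathcal X^{\langle i\rangle}$. For the target $\mathcal X^\star$, let $\overline\sigma$ and $\underline\sigma$ be the largest and smallest nonzero singular values among its $N-1$ unfoldings, and put $\kappa=\overline\sigma/\underline\sigma$.

A factorization is *left-orthogonal* if $L(X_i)^\top L(X_i)=I$ for $i<N$. Every nonzero tensor has one whose inner dimensions are its TT ranks (Holtz et al., 2012). A factorization is *balanced* if
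$$
L(X_i)^\top L(X_i)=R(X_{i+1})R(X_{i+1})^\top,\qquad i<N. \tag{3}
$$
These are the stationarity conditions of $\|\Theta\|_F^2$ under the changes $X_i\mapsto X_iQ$, $X_{i+1}\mapsto Q^{-1}X_{i+1}$, which preserve $[\Theta]$. Thus weight decay produces balanced factors.

The operator $\mathcal A$ is *Gaussian* if its $m\times d^N$ matrix has independent standard normal entries. Its restricted isometry constant $\delta_t$ is the least number such that
$$
\big|m^{-1}\|\mathcal A(\mathcal X)\|_2^2-\|\mathcal X\|_F^2\big|\le\delta_t\|\mathcal X\|_F^2
$$
whenever the TT ranks of $\mathcal X$ are at most $t$.

### 2.2 Norms of the Factors

Put $\Pi(\Theta)=\prod_i\|X_i\|_F^2$. The arithmetic–geometric mean inequality gives $\|\Theta\|_F^2\ge N\Pi(\Theta)^{1/N}$. For a nonzero tensor, rescaling the factors attains equality. So weight decay penalizes $\Pi$.

For $\mathcal X\ne0$, let $S_i(\mathcal X)$ be the Shannon entropy of the probabilities $\sigma_j^2(\mathcal X^{\langle i\rangle})/\|\mathcal X\|_F^2$. In physics this is the entanglement entropy of the $i$-th cut. Define
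$$
H(\mathcal X)=\sum_{i<N}S_i(\mathcal X),\qquad H_{\rm rk}(\mathcal X)=\sum_{i<N}\log r_i .
$$

**Lemma 1.** *Every factorization of $\mathcal X\ne0$ satisfies*
$$
\Pi(\Theta)\ge\|\mathcal X\|_F^2\,e^{H(\mathcal X)}.
$$
*A left-orthogonal factorization with inner dimensions $r_i$ has $\Pi(\Theta)=\|\mathcal X\|_F^2e^{H_{\rm rk}(\mathcal X)}$.*

The two values agree when each unfolding has equal nonzero singular values.

We also need to know that a bound on $\Pi$ forces the singular values to decay. For an integer $s\ge1$, call $\mathcal X$ *$(s,\tau)$-compressible* if
$$
\sum_{j>2^ls}\sigma_j^2(\mathcal X^{\langle i\rangle})\le8^{-l}\tau^2\qquad\text{for all }i<N\text{ and all integers }l\ge0 .
$$

**Lemma 2.** *For every $\Theta$ and every integer $k\ge2$, the tensor $[\Theta]$ is $(d^k,\tau)$-compressible with $\tau^2=\Pi(\Theta)\,d^{-k^2}$.*

Both lemmas are proved in Appendix A.

## 3. Warm-up: Balanced Tensor-train Factorization

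We begin with full observations and known ranks. The TT version of the objective of Tu et al. (2016) is
$$
F(\Theta)=\tfrac12\|[\Theta]-\mathcal X^\star\|_F^2+\beta\sum_{i<N}\big\|L(X_i)^\top L(X_i)-R(X_{i+1})R(X_{i+1})^\top\big\|_F^2 .
$$
We allow every $\beta\ge0$, including the unregularized case. Consider methods of the form
$$
\Theta^{(t+1)}=\Theta^{(t)}-\sum_{l=0}^t\mu_{t,l}\nabla F(\Theta^{(l)}). \tag{4}
$$
These include gradient descent with any preset schedule, the heavy-ball method and Nesterov's method.

Let $N=2n\ge4$, $3\le r\le d$ and $q=r-1$. Our targets are
$$
\mathcal X_\zeta=\sum_{a=1}^q e_a^{\otimes n}\otimes e_1^{\otimes n}+\zeta\,e_r^{\otimes N},\qquad 1\le\zeta\le\sqrt q .
$$
Each has only $r$ nonzero entries. The nonzero singular values of the $i$-th unfolding are $1,\dots,1,\zeta$ for $i<n$, and $\sqrt q,\zeta$ for $i\ge n$. All these targets therefore have the same TT ranks, with $\underline\sigma=1$ and $\overline\sigma=\sqrt q$.

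**Theorem 3.** *Fix $\beta\ge0$, an integer $T$ and the coefficients in (4). Suppose that for every target $\mathcal X^\star=\mathcal X_\zeta$,*
$$
\|[\Theta^{(T)}]-\mathcal X^\star\|_F\le\tfrac12\|[\Theta^{(0)}]-\mathcal X^\star\|_F
$$
*whenever $\Theta^{(0)}$ is balanced and $[\Theta^{(0)}]$ is sufficiently close to $\mathcal X^\star$. Then*
$$
T\ge\tfrac13\big((r-1)^{N/8}-1\big).
$$
*For gradient descent with a constant step size, $T\ge\frac14(r-1)^{N/4}$.*

The coefficients may depend on $N$, $d$, the ranks, $\underline\sigma$ and $\overline\sigma$. The neighbourhood may be arbitrarily small. The proof is in Appendix B.

**Proof sketch.** The first part of $\mathcal X_\zeta$ has rank $q$ on the left half of the train and rank one on the right half. Balancing gives its factors entries $q^{-1/4}$ on the left and $q^{1/4}$ on the right. These scales cancel in the tensor. They do not cancel in a perturbation that joins the left part of $e_r^{\otimes N}$ to the right part of the first term. Such perturbations give Hessian eigenvalues that fill $[1,q^{N/4}]$ as $\zeta$ varies. We then apply the Chebyshev argument for preset methods (see Arjevani and Shamir, 2016).

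**Connection to earlier work.** Bachmayr and Kazeev (2020) showed that particular TT representations can be exponentially unstable. Theorem 3 finds such an instability in the balanced representation. Furman et al. (2026) show that tree tensor networks can be hard to learn despite a benign landscape. Our obstruction is local, and it disappears when the same initial tensor is factored differently.

## 4. Tensor-train Sensing with Weight Decay

Let $\mathcal A$ be Gaussian and $y=\mathcal A(\mathcal X^\star)$, where $\|\mathcal X^\star\|_F=1$ and the TT ranks of $\mathcal X^\star$ are at most $r$. When the ranks are unknown, a natural estimator uses a generous width $r'\ge r$ and solves
$$
\min_{\Theta\text{ of width }r'}\ \frac1{2m}\|\mathcal A([\Theta])-y\|_2^2+\lambda\sum_{i=1}^N\|X_i\|_F^2,\qquad\lambda>0. \tag{5}
$$
For $N=2$ and $r'\ge d$, this is nuclear norm regularization. We write $\widehat{\mathcal X}$ for the tensor of a global minimizer, and take $0<\varepsilon\le1/2$ throughout.

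### 4.1 The Sample Complexity

Define $H_\varepsilon=\min\{H(\mathcal X):\|\mathcal X-\mathcal X^\star\|_F\le\varepsilon\}$.

**Theorem 4.** *Let $k,p\ge1$ be integers such that*
$$
d^k<r',\qquad 2kp\le N,\qquad p\,(k^2\log d+7)\le H_\varepsilon .
$$
*Suppose $m\le m_0:=p\,d^{2k}/8$. With probability at least $1-2e^{-m_0/8}$, for every $\lambda>0$, every minimizer of (5) satisfies $\|\widehat{\mathcal X}-\mathcal X^\star\|_F>\varepsilon$.*

*The same holds for any penalty that is a strictly increasing function of each of $\|X_1\|_F,\dots,\|X_N\|_F$.*

**Theorem 5.** *Put $H'=H_{\rm rk}(\mathcal X^\star)+\log(10^4N/\varepsilon^2)$, and suppose*
$$
m\ge CNd^5\log N\cdot\exp\big(2\sqrt{H'\log d}\big).
$$
*With probability at least $1-4e^{-m/32}$, for every $r'\ge r$ and $0<\lambda\le\varepsilon^2/(32Nr)$, every minimizer of (5) satisfies $\|\widehat{\mathcal X}-\mathcal X^\star\|_F\le\varepsilon$.*

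The two bounds match, including the constant in the exponent.

**Corollary 6.**

*(a) Fix $d,r\ge2$ and leave the width unrestricted, say $r'=d^N$. Let $m^\star$ be the least $m$ such that, for every unit target of TT ranks at most $r$, with probability at least $1/2$ some $\lambda$ makes all minimizers of (5) accurate to within $1/N$. Then, as $N\to\infty$,*
$$
\log m^\star=2\sqrt{N\log d\,\log r}+O(\log N).
$$

*(b) Fix $d$ and $\kappa_0$. There is $c=c(d,\kappa_0)>0$ with the following property. Let $\mathcal X^\star$ be any unit target with all TT ranks at least two and $\kappa\le\kappa_0$. If*
$$
r'>d\qquad\text{and}\qquad m\le c\min\big\{Nr'^2/\log^2r',\ e^{c\sqrt N}\big\},
$$
*then, for $N\ge1/c$ and with probability at least $1-2e^{-cN}$, every minimizer for every $\lambda$ has error greater than $\underline\sigma/2$.*

Without any regularization, $O(Ndr'^2\log N)$ measurements suffice at width $r'$ (Lemma 11 with $\tau=0$). By part (b), for fixed $d$ and polynomial width, weight decay saves at most logarithmic factors. This differs sharply from the matrix case, where it removes the dependence on $r'$ altogether. The proofs are in Appendix C.

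**Proof sketch.** Lemma 1 shows that weight decay charges roughly for $\sum_i\log r_i$, whereas the number of parameters is $\sum_i d\,r_{i-1}r_i$. A target of rank $r$ spreads a cost of $N\log r$ along the train. An arbitrary tensor on $2k$ consecutive modes has ranks $d,d^2,\dots,d^k,\dots,d$. It costs only $k^2\log d$, yet it can fit about $d^{2k}$ measurements. It is therefore preferred to the target until $k^2\log d$ reaches $N\log r$. Lemma 2 shows that no other use of the budget does much better.

### 4.2 Recovery with Contractive Factors

The competitor above benefits from moving norm freely between factors. The convex hull of the left-orthogonality constraint limits this freedom.

**Theorem 7.** *Add to (5) the constraints $\|L(X_i)\|\le1$ for $i<N$. Then the conclusion of Theorem 5 holds as soon as $m\ge CN^5d^3r^3/\varepsilon^2$.*

The bound does not depend on $r'$. We have not optimized the polynomial.

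## 5. Tensor-train Sensing with Left-orthogonal Factors

Let $\mathcal X^\star\ne0$, $y=\mathcal A(\mathcal X^\star)$ and $g(\Theta)=\frac1{2m}\|\mathcal A([\Theta])-y\|_2^2$. For left-orthogonal $\Theta$, write $U_i=L(X_i)$ and
$$
G_i=(I-U_iU_i^\top)\nabla_{U_i}g\quad(i<N),\qquad G_N=\nabla_{U_N}g .
$$
With $\operatorname{polar}(M)=M(M^\top M)^{-1/2}$, we update all factors simultaneously:
$$
U_i^+=\operatorname{polar}\big(U_i-\mu\,\overline\sigma^{-2}G_i\big)\quad(i<N),\qquad U_N^+=U_N-\mu G_N. \tag{6}
$$
This is the iteration of Qin et al. (2024) with one change. We discard the part of the Stiefel gradient that rotates $U_i$ within its own column space. Write $\mathcal X^{(t)}=[\Theta^{(t)}]$.

**Theorem 8.** *Let $\Theta^{(0)}$ be left-orthogonal of width $r'$, with inner dimensions that may exceed the TT ranks of $\mathcal X^\star$. Suppose*
$$
\delta_{3r'}\le3/5,\qquad\|\mathcal X^{(0)}-\mathcal X^\star\|_F\le\underline\sigma/8,\qquad0<\mu\le1/6 .
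$$
*Then the iterates of (6) satisfy*
$$
\|\mathcal X^{(t)}-\mathcal X^\star\|_F^2\le4\Big(1-\frac{\mu}{10\kappa^2}\Big)^t\|\mathcal X^{(0)}-\mathcal X^\star\|_F^2 .
$$

**Corollary 9.** *Normalize $\overline\sigma=1$. Let $\Theta^{(0)}$ be left-orthogonal of width $r'$, with $\delta_{3r'}\le3/5$ and $\|\mathcal X^{(0)}-\mathcal X^\star\|_F\le c\,\underline\sigma/\sqrt N$. Then unconstrained gradient descent on $g$ with step size $0<\mu\le c/N$ satisfies the bound of Theorem 8, with $40$ in place of $10$.*

Thus plain gradient descent halves the error in $O(N\kappa^2)$ steps from left-orthogonal factors, while Theorem 3 gives an exponential lower bound from balanced factors. The proofs are in Appendix D.

**Comparison with earlier guarantees.** Up to absolute constants, the bounds compare as follows.

| | Qin et al. (2024) | Theorem 8 |
|---|---|---|
| Model ranks | exact | exact or over-specified |
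| Restricted isometry order | $(N+3)r$ | $3r'$ |
| Initial tensor error | $\underline\sigma/(N^2r\kappa)$ | $\underline\sigma$ |
| Steps to halve the error | $N^2r\kappa^2$ | $\kappa^2$ |

Methods on the fixed-rank manifold can have rates independent of $\kappa$, but require the exact ranks (Cai et al., 2022). Hu et al. (2026) study the quotient geometry of left-orthogonal factors for completion. For matrices, Rebjock and Boumal (2024) obtain fast local convergence with an over-specified rank through a desingularization, and Gao et al. (2024) develop desingularizations of tensor varieties. Our proof uses the orthogonal splitting of TT tangent vectors due to Holtz et al. (2012) and Lubich et al. (2015).

**Initialization.** We assume a warm start. We do not use the spectral initialization bound in Section 4.1 of Qin et al. (2024), because it does not hold as stated. It asserts that TT-SVD applied to $\mathcal A^*(y)/m$ has relative error at most $\delta_{3r}(1+\sqrt{N-1})$.

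For a counterexample, take $\mathcal X^\star=e_1^{\otimes N}$. Let $\mathcal W$ be a unit tensor of order $N-1$, orthogonal to $e_1^{\otimes(N-1)}$, whose inner product with every unit tensor of TT ranks at most three is at most $\eta=C\sqrt{Nd^{2-N}\log N}$. By Lemma 10, a random choice works. Put
$$
\mathcal Z=2e_2\otimes\mathcal W,\qquad m=d^N,\qquad\mathcal A(\mathcal X)=\sqrt m\,\operatorname{vec}\big(\mathcal X+\langle\mathcal Z,\mathcal X\rangle\mathcal X^\star\big).
$$
Then $\delta_3\le4\eta+4\eta^2$ is exponentially small, and $\mathcal A^*(y)/m=\mathcal X^\star+\mathcal Z$. Rank-one TT-SVD selects $e_2$ in the first mode, so its error is at least one.

## 6. Conclusion and Outlook

Both benefits of balancing fail for long tensor trains. Weight decay has stretched-exponential sample complexity, and balanced factors can make local convergence exponentially slow. Contractive factors restore polynomial sample complexity, and left-orthogonal factors give local convergence independent of the order.

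**Scope.** Section 4 concerns global minimizers and does not give an efficient way to find them. Theorem 3 is a worst-case result for preset coefficients, so it does not cover line search or preconditioning. Section 5 is local.

**Extensions.** It would be useful to know whether contractive factors, with a suitable penalty, can reach nearly $Ndr^2$ measurements at unrestricted width. Another question is how the law in Corollary 6 changes when the train is replaced by a tree.

## Appendix A. Technical Tools Used in the Proofs

We use the following standard results.

**(T1)** For every tensor $\mathcal X$ and integer $t\ge1$, some tensor of TT ranks at most $t$ is within squared distance $\sum_{i<N}\sum_{j>t}\sigma_j^2(\mathcal X^{\langle i\rangle})$ of $\mathcal X$ (Oseledets, 2011).

**(T2)** Let $\mathbb S$ be a set of unit tensors with Gaussian width $w(\mathbb S)=\mathbb E\sup_{\mathcal W\in\mathbb S}\langle\mathcal G,\mathcal W\rangle$, where $\mathcal G$ is standard Gaussian. For Gaussian $\mathcal A$, with probability at least $1-2e^{-u^2/2}$,
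$$
\sup_{\mathcal W\in\mathbb S}\big|\|\mathcal A(\mathcal W)\|_2-\sqrt m\big|\le w(\mathbb S)+u+1 .
$$
An $m\times M$ Gaussian matrix with $M\ge m$ has $\sigma_m\ge\sqrt M-\sqrt m-u$ with probability at least $1-e^{-u^2/2}$ (Gordon, 1988; Vershynin, 2018).

**(T3)** Let $P,Q\succ0$, and let $\rho\succeq0$ have trace one and entropy $S(\rho)=-\operatorname{tr}\rho\log\rho$. The Golden–Thompson inequality and the Gibbs variational principle give
$$
\log\operatorname{tr}(PQ)\ge S(\rho)+\operatorname{tr}\rho(\log P+\log Q).
$$
If $U^\top U=I$, the operator Jensen inequality gives $\log(U^\top PU)\succeq U^\top(\log P)U$ (Carlen, 2010).

**(T4)** The Schatten quasi-norms satisfy $\|AB\|_{S_c}\le\|A\|_{S_a}\|B\|_{S_b}$ for $0<a,b\le\infty$ and $1/c=1/a+1/b$. This follows from Horn's singular value inequalities (Bhatia, 1997).

**Proof of Lemma 1.** The second claim holds because $\|X_i\|_F^2=r_i$ for $i<N$ and $\|X_N\|_F=\|\mathcal X\|_F$.

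For the first claim, sweep from left to right. Replace $X_i,X_{i+1}$ by $X_iQ,Q^\top X_{i+1}$, where the columns of $Q$ are an orthonormal basis of the row space of $L(X_i)$. This preserves the tensor and increases no factor norm. We may therefore assume that each $L(X_i)$, and hence each $X^{\le i}$, has full column rank.

Put $P_i=(X^{\le i})^\top X^{\le i}$, so that $P_0=1$ and $P_N=\|\mathcal X\|_F^2$. By (2), the matrices
$$
U_i=(I_d\otimes P_{i-1}^{1/2})L(X_i)P_i^{-1/2},\qquad1\le i\le N,
$$
have orthonormal columns. Their slices $U_i(s)$ form a left-orthogonal factorization of $\mathcal X/\|\mathcal X\|_F$.

Define $\rho_N=1$ and $\rho_{i-1}=\sum_sU_i(s)\rho_iU_i(s)^\top$. Then $\rho_i$ is the Gram matrix of the rows of the right part of this factorization. Thus it has trace one, and $S(\rho_i)=S_i(\mathcal X)$ for $1\le i<N$. Moreover,
$$
\|X_i\|_F^2=\operatorname{tr}\big(P_i\,U_i^\top(I_d\otimes P_{i-1}^{-1})U_i\big).
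$$
The two parts of (T3) give
$$
\begin{aligned}
\log\|X_i\|_F^2&\ge S(\rho_i)+\operatorname{tr}(\rho_i\log P_i)-\operatorname{tr}\big(\rho_iU_i^\top(I_d\otimes\log P_{i-1})U_i\big)\\
&=S(\rho_i)+\operatorname{tr}(\rho_i\log P_i)-\operatorname{tr}(\rho_{i-1}\log P_{i-1}).
\end{aligned}
$$
Summing over $i$ gives $\log\Pi(\Theta)\ge H(\mathcal X)+\log\|\mathcal X\|_F^2$. ∎

**Proof of Lemma 2.** We adapt the Hölder argument familiar from deep matrix factorization. If $\min(i,N-i)<k$, the $i$-th unfolding has rank below $d^k$, and there is nothing to prove.

Otherwise, up to a permutation of columns,
$$
\mathcal X^{\langle i\rangle}=\cdots\big(I_d\otimes L(X_{i-1})\big)\,L(X_i)\,R(X_{i+1})\,\big(I_d\otimes R(X_{i+2})\big)\cdots .
$$
The matrix $l$ places away from the central pair contains $d^l$ copies of a factor $X_j$. Its Frobenius norm is $d^{l/2}\|X_j\|_F$, and its spectral norm is at most $\|X_j\|_F$.

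Apply (T4), using Frobenius norms for the $k$ nearest matrices on each side and spectral norms for the rest. This gives
$$
j^k\sigma_j(\mathcal X^{\langle i\rangle})\le\|\mathcal X^{\langle i\rangle}\|_{S_{1/k}}\le d^{k(k-1)/2}\,\Pi(\Theta)^{1/2}.
$$
Hence $\sum_{j>t}\sigma_j^2\le\Pi(\Theta)d^{k(k-1)}t^{1-2k}$. For $t=2^ld^k$, this equals $\Pi(\Theta)d^{-k^2}2^{-l(2k-1)}$, and $2k-1\ge3$. ∎

Let $\mathbb S_t$ be the set of unit tensors of TT ranks at most $t$. The next estimate is the usual covering bound (Rauhut et al., 2017; Qin et al., 2024).

**Lemma 10.** $w(\mathbb S_t)\le Ct\sqrt{Nd\log N}$.

**Proof.** Pad left-orthogonal factors with zeros. Each $L(X_i)$ then lies in the spectral unit ball of a space of dimension at most $dt^2$. On the product of these balls, (2) shows that changing one factor by $\eta$ in spectral norm changes the tensor by at most $\eta$ in Frobenius norm. So $\mathbb S_t$ is covered by $(3N/\eta)^{Ndt^2}$ balls of radius $\eta\le1$. Dudley's entropy integral gives the claim. ∎

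**Lemma 11.** *Let $\mathcal A$ be Gaussian with $m\ge CNds^2\log N$. With probability at least $1-4e^{-m/32}$, for all $\tau\ge0$ and all $(s,\tau)$-compressible $\mathcal X,\mathcal X'$,*
$$
\|\mathcal X-\mathcal X'\|_F\le\frac2{\sqrt m}\|\mathcal A(\mathcal X-\mathcal X')\|_2+46\sqrt N\,\tau .
$$

**Proof.** Apply (T2) and Lemma 10 with $t=2^{l+2}s$ and $u=2^l\sqrt m/4$. A union bound over $l\ge0$ shows that, with the stated probability,
$$
\big|m^{-1/2}\|\mathcal A(\mathcal W)\|_2-1\big|\le2^{l-1}\qquad\text{for all }l\ge0,\ \mathcal W\in\mathbb S_{2^{l+2}s}. \tag{7}
$$
By (T1), there are tensors $\mathcal X_l$ of ranks at most $2^ls$ with $\|\mathcal X-\mathcal X_l\|_F\le\sqrt N\tau\,8^{-l/2}$. The difference $\mathcal X_{l+1}-\mathcal X_l$ has ranks at most $2^{l+2}s$. Therefore
$$
\frac{\|\mathcal A(\mathcal X-\mathcal X_0)\|_2}{\sqrt m}\le\sum_{l\ge0}(1+2^{l-1})\,2\sqrt N\tau\,8^{-l/2}\le11\sqrt N\tau .
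$$
The same holds for $\mathcal X'$. By (7) with $l=0$,
$$
\|\mathcal X_0-\mathcal X_0'\|_F\le\frac2{\sqrt m}\|\mathcal A(\mathcal X-\mathcal X')\|_2+44\sqrt N\tau .
$$
Adding the two approximation errors proves the lemma. ∎

## Appendix B. Proof of Theorem 3 in Balanced Factorization

**A balanced solution.** At a cut $1\le i<n$, name the standard basis vectors $f_1,\dots,f_q,z$. At a cut $n\le i<N$, name them $f,z$, and set $f_a=f$. At cuts $0$ and $N$, all these symbols denote the scalar $1$. In an outer product for factor $i$, the left vector belongs to cut $i-1$ and the right vector to cut $i$.

Define $\Theta^\star$ by
$$
\begin{aligned}
X_i(a)&=q^{-1/4}f_af_a^\top&&(i\le n,\ a\le q),\\
X_i(1)&=q^{1/4}ff^\top&&(i>n),\\
X_i(r)&=\zeta^{1/N}zz^\top&&(1\le i\le N),
\end{aligned}
$$
with all other slices zero. Then $[\Theta^\star]=\mathcal X_\zeta$.

Each slice has at most one nonzero entry, so both sides of (3) are diagonal. Condition (3) then says that the squared entries entering and leaving each basis vector have equal sums. This is immediate except for $f$ at cut $n$, where it reads $q\cdot q^{-1/2}=q^{1/2}$. Thus $F(\Theta^\star)=0$.

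**An eigenvector of the Hessian.** Fix $n<j\le N$. Since $r\ge3$, the slice $X_j(2)$ is zero. Let $V$ be the direction that has $zf^\top$ in this slice and zeros elsewhere. Let $\mathcal J$ be the derivative of $\Theta\mapsto[\Theta]$ at $\Theta^\star$. Then
$$
\mathcal JV=\sqrt\Lambda\,\mathcal E,\qquad
\mathcal E=e_r^{\otimes(j-1)}\otimes e_2\otimes e_1^{\otimes(N-j)},\qquad
\Lambda=\zeta^{2(j-1)/N}q^{(N-j)/2}.
$$
The entry $\langle\mathcal E,[\Theta]\rangle$ is a product containing the slice $X_j(2)$. Its gradient at $\Theta^\star$ is therefore supported on that slice, and $\mathcal J^*\mathcal E=\sqrt\Lambda V$.

The derivative of the balancing residuals in direction $V$ vanishes, again because $X_j(2)=0$. All residuals vanish at $\Theta^\star$, so $\nabla^2F(\Theta^\star)V=\Lambda V$ for every $\beta$.

Since $(j-1)/N\ge1/2$, varying $\zeta$ makes $\Lambda$ cover $[q^{(N-j)/2},q^{(N-j+1)/2}]$. Varying $j$ as well covers $[1,\Lambda_*]$, where $\Lambda_*=q^{N/4}$.

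**Balanced initial points.** For small $\xi>0$, modify $\Theta^\star$ as follows:

- set $X_j(2)=\xi zf^\top$;
- for $i<j$, replace the coefficient of $X_i(r)$ by $(\zeta^{2/N}+\xi^2)^{1/2}$;
- for $i>j$, replace the coefficient of $X_i(1)$ by $(q^{1/2}+\xi^2)^{1/2}$.

This adds $\xi^2$ to the squared entries along one path through the train. The resulting point is exactly balanced and has the form $\Theta^{(0)}=\Theta^\star+\xi V+O(\xi^2)$.

**The lower bound.** By induction in (4),
$$
\Theta^{(T)}=\Theta^\star+\xi\,\pi(\Lambda)V+O(\xi^2).
$$
Here $\pi$ is a polynomial of degree at most $T$, with $\pi(0)=1$, that depends only on the coefficients $\mu_{t,l}$. As $\xi\to0$, the ratio of the final to the initial tensor error tends to $|\pi(\Lambda)|$. Hence $|\pi|\le1/2$ on $[1,\Lambda_*]$.

The extremal property of Chebyshev polynomials gives
$$
1=\pi(0)\le\frac12\Big(\frac{\sqrt{\Lambda_*}+1}{\sqrt{\Lambda_*}-1}\Big)^T\le\frac12\exp\Big(\frac{2T}{\sqrt{\Lambda_*}-1}\Big).
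$$
Thus $T\ge(\sqrt{\Lambda_*}-1)/3$.

For a constant step size, $\pi(\Lambda)=(1-\mu\Lambda)^T$. The bound at $\Lambda_*$ forces $0<\mu\le2/\Lambda_*\le1$. The bound at $1$ then forces $T\mu\ge1/2$, so $T\ge\Lambda_*/4$. ∎

## Appendix C. Proofs for Sensing with Weight Decay

### Proof of Theorem 4

Divide the first $2kp$ modes into $p$ consecutive blocks of length $2k$. Let $\mathbb V$ be the span of the coordinate tensors whose index equals $1$ everywhere outside some one block. Then
$$
\dim\mathbb V\ge p(d^{2k}-1)\ge4m_0 .
$$

**An interpolant.** By (T2) and Gaussian concentration, with probability at least $1-2e^{-m_0/8}$ we have $\sigma_m(\mathcal A|_{\mathbb V})\ge\sqrt{m_0}/2$ and $0<\|y\|_2\le2\sqrt{m_0}$. On this event, some nonzero $\mathcal Z\in\mathbb V$ satisfies $\mathcal A(\mathcal Z)=y$ and $\|\mathcal Z\|_F\le4$.

**Its cost.** Consider the cut after the $i$-th mode of a block. Entries belonging to earlier blocks lie in a single column of the unfolding. All other nonzero entries lie in $d^i$ rows. So the rank is at most $d^i+1$, and by symmetry it is at most $d^{2k-i}+1$. Cuts beyond the last block have rank one.

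All ranks are therefore at most $d^k+1\le r'$. Their product over one block is at most
$$
\prod_{i=1}^{2k}\big(d^{\min(i,2k-i)}+1\big)\le2d^{k^2}\prod_{l\ge1}(1+2^{-l})^2\le12\,d^{k^2}.
$$
By Lemma 1, $\mathcal Z$ has a factorization $\Theta_Z$ of width $r'$ with
$$
\Pi(\Theta_Z)\le16\,(12d^{k^2})^p<\tfrac14e^{H_\varepsilon}.
$$
The last step uses $64\cdot12<e^7$.

**Comparison.** Suppose that a minimizer $\widehat\Theta$ has error at most $\varepsilon$. Then $\|\widehat{\mathcal X}\|_F\ge1/2$, and Lemma 1 gives $\Pi(\widehat\Theta)\ge e^{H_\varepsilon}/4>\Pi(\Theta_Z)$.

Rescale the factors of $\Theta_Z$ by positive numbers with product one, so that their norms become $\theta\|\widehat X_i\|_F$ for a common $\theta$. The inequality between the products forces $\theta<1$. This factorization has zero residual and a strictly smaller penalty, which is a contradiction. ∎

### Proof of Theorem 5

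Write $H_{\rm rk}=H_{\rm rk}(\mathcal X^\star)$. By Lemma 1 and rescaling, the target has a factorization with $\Pi(\Theta^\star)=e^{H_{\rm rk}}$ and $\|\Theta^\star\|_F^2=Ne^{H_{\rm rk}/N}\le Nr$. Comparing objective values gives
$$
\|\widehat\Theta\|_F^2\le\|\Theta^\star\|_F^2,\qquad
\frac1m\|\mathcal A(\widehat{\mathcal X}-\mathcal X^\star)\|_2^2\le2\lambda Nr\le\frac{\varepsilon^2}{16}. \tag{8}
$$
In particular, $\Pi(\widehat\Theta)\le e^{H_{\rm rk}}$.

Take $k=\lceil\sqrt{H'/\log d}\,\rceil+1\ge2$. By Lemma 2, both $\widehat{\mathcal X}$ and $\mathcal X^\star$ are $(d^k,\tau)$-compressible with $\tau=\varepsilon/(100\sqrt N)$. Since $d^{2k}\le d^4\exp(2\sqrt{H'\log d})$, Lemma 11 applies. The error is at most $\varepsilon/2+0.46\,\varepsilon$. ∎

### Proof of Corollary 6

We use the elementary bound
$$
S_i(\mathcal X)\ge\log\big(\|\mathcal X\|_F^2/\sigma_1^2(\mathcal X^{\langle i\rangle})\big). \tag{9}
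$$

(a) The upper bound follows from Theorem 5, since $H_{\rm rk}\le N\log r$.

For the lower bound, let $b=\lceil\log_dr\rceil$, and choose distinct coordinate tensors $u_1,\dots,u_r$ of order $b$. Put
$$
\mathcal X^\star=r^{-1/2}\sum_{a=1}^ru_a\otimes e_1^{\otimes(N-2b)}\otimes u_a .
$$
Its ranks are at most $r$, and $N-2b+1$ of its unfoldings have $\sigma_1=r^{-1/2}$. With $\varepsilon=1/N$, (9) gives
$$
H_\varepsilon\ge2(N-2b+1)\log\frac{1-\varepsilon}{r^{-1/2}+\varepsilon}=N\log r-O(1).
$$
Apply Theorem 4 with $p=1$ and $k=\lfloor\sqrt{(H_\varepsilon-7)/\log d}\rfloor$. Since $k=\Theta(\sqrt N)$, its other conditions hold for large $N$. We obtain $\log m^\star\ge2\sqrt{N\log d\log r}-O(1)$.

(b) In this part, constants may depend on $d$ and $\kappa_0$. Take $\varepsilon=\underline\sigma/2$. Every tensor within $\varepsilon$ of the target has $\sigma_2\ge\underline\sigma/2$ and $\sigma_1\le3\overline\sigma/2$ in each unfolding. By (9), $H_\varepsilon\ge hN$, where $h=\frac12\log(1+1/(9\kappa_0^2))<1$.

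Let $k$ be the largest integer with $d^k<r'$ and $k^2\log d+7\le hN$. For large $N$ we have $k\ge1$. Put $p=\lfloor hN/(k^2\log d+7)\rfloor\ge1$. Since $2k\le k^2\log2+7$, we have $2kp\le N$. Theorem 4 applies, with
$$
m_0\ge c'Nd^{2k}/k^2\ge c'N .
$$
By maximality of $k$, either $d^{k+1}\ge r'$ or $(k+1)^2\log d+7>hN$. In the first case, $m_0\ge cNr'^2/\log^2r'$. In the second case, $m_0\ge c\,e^{c\sqrt N}$. ∎

### Proof of Theorem 7

The minimal left-orthogonal factorization of $\mathcal X^\star$ is feasible and has $\|\Theta^\star\|_F^2\le Nr$. Hence (8) holds again. Every factor of either $\widehat\Theta$ or $\Theta^\star$ has squared Frobenius norm at most $Nr$.

For either factorization, (2) and the constraints give $\|X^{\ge i+1}\|_F\le\|X_N\|_F\le\sqrt{Nr}$. Apply (T4), using Frobenius norms for this matrix and for the three nearest matrices in the product $X^{\le i}$. The remaining matrices are contractions. Thus
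$$
\|\mathcal X^{\langle i\rangle}\|_{S_{1/2}}\le d^{3/2}(Nr)^2 .
$$
For $i<3$, the same bound follows by inserting $3-i$ copies of $I_{d^i}$ on the left.

It follows that $\sum_{j>t}\sigma_j^2\le d^3(Nr)^4t^{-3}$. Both tensors are therefore $(s,\varepsilon/(100\sqrt N))$-compressible for
$$
s=\big\lceil d\,(10^4N^5r^4/\varepsilon^2)^{1/3}\big\rceil .
$$
Since $Nds^2\log N\le CN^5d^3r^3/\varepsilon^2$, Lemma 11 completes the proof as before. ∎

## Appendix D. Proofs for Sensing with Left-orthogonal Factors

### Proof of Theorem 8

Dividing the target and the last factor by $\overline\sigma$, we may assume $\overline\sigma=1$ and $\underline\sigma=1/\kappa$. The initial condition implies that the ranks of $\mathcal X^\star$ are at most $r'$.

Fix a left-orthogonal $\Theta$ of width $r'$. Write $\mathcal X=[\Theta]$ and $\mathcal E=\mathcal X-\mathcal X^\star$, and assume $\|\mathcal E\|_F\le\underline\sigma/4$. Put $B_i=X^{\ge i+1}$. Then $\|B_i\|\le b:=5/4$ for $1\le i\le N$.

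Call a direction $\Delta=(\Delta_1,\dots,\Delta_N)$ *horizontal* if $U_i^\top\Delta_i=0$ for $i<N$. Let $\mathcal J\Delta$ be the derivative of $[\Theta]$ in this direction. For any scalar $a$, the tensor $\mathcal J\Delta+a\mathcal X$ has a representation by $2\times2$ block triangular factors. Its ranks are thus at most $2r'$. Every tensor to which we apply the restricted isometry property below has ranks at most $3r'$.

**An orthogonal splitting.** For $1\le i\le N$, let $\mathbb H_i$ consist of the tensors whose $i$-th unfolding is $(I_d\otimes X^{\le i-1})M$, where $U_i^\top M=0$ if $i<N$. The $N$-th unfolding is the vectorization. By (2), these spaces are mutually orthogonal and span the whole tensor space. The map from $M$ to the tensor is an isometry.

For horizontal $\Delta$, the component of $\mathcal J\Delta$ in $\mathbb H_i$ has $M=\Delta_iB_i$. Hence
$$
\|\mathcal J\Delta\|_F\le b\|\Delta\|_F. \tag{10}
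$$

**Lower bound on the gradient.** Let $M_i$ represent the component of $\mathcal E$ in $\mathbb H_i$, so that $\sum_i\|M_i\|_F^2=\|\mathcal E\|_F^2$. Write $Y_i=(\mathcal X^\star)^{\langle i\rangle}$. Since $\mathcal X\in\mathbb H_N$, for $i<N$ we have
$$
M_i=-(I-U_iU_i^\top)(I_d\otimes X^{\le i-1})^\top Y_i .
$$
In particular, $M_i=M_iY_i^\dagger Y_i$, where $\dagger$ denotes the pseudoinverse.

Define a horizontal direction by $\Delta_i=M_iY_i^\dagger X^{\le i}$ for $i<N$, and $\Delta_N=M_N$. For $i<N$,
$$
\Delta_iB_i-M_i=M_iY_i^\dagger\mathcal E^{\langle i\rangle}.
$$
Only unfoldings of the target are inverted, so over-specified ranks cause no difficulty. Since $\|Y_i^\dagger\|\le\kappa$, orthogonality gives
$$
\|\Delta\|_F\le\kappa\|\mathcal E\|_F,\qquad
\|\mathcal J\Delta-\mathcal E\|_F\le\kappa\|\mathcal E\|_F^2\le\tfrac14\|\mathcal E\|_F .
$$

Let $e=\|\mathcal A(\mathcal E)\|_2/\sqrt m\ge\sqrt{2/5}\,\|\mathcal E\|_F$. The restricted isometry property gives $\|\mathcal A(\mathcal J\Delta-\mathcal E)\|_2/\sqrt m\le e/2$. With $G=(G_1,\dots,G_N)$, we obtain
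$$
\kappa\|G\|_F\|\mathcal E\|_F\ge\langle G,\Delta\rangle=\frac1m\langle\mathcal A(\mathcal E),\mathcal A(\mathcal J\Delta)\rangle\ge\frac{e^2}2 .
$$
Since $g=e^2/2$, it follows that
$$
\|G\|_F^2\ge\frac{g}{5\kappa^2}. \tag{11}
$$

**Upper bound on the second-order term.** By (10), $\|G\|_F^2\le\frac85\|\mathcal E\|_F\,b\|G\|_F$. Hence $\|G\|_F\le1/2$.

Now let $\Delta=-\mu G$ be the actual step. Put $\nu_i=\|\Delta_i\|_F$ and $\nu=\|\Delta\|_F\le1/12$. We claim that
$$
\|\mathcal X^+-\mathcal X-\mathcal J\Delta\|_F\le2b\nu^2. \tag{12}
$$
Write $B_i^+=B_i+T_i+W_i$, where $T_N=0$ and $T_{i-1}\cong U_iT_i+\Delta_iB_i$. Horizontality gives $\|T_i\|_F\le b\nu$. We have $W_{N-1}=0$, and for $i<N$,
$$
W_{i-1}\cong U_i^+W_i+(U_i^+-U_i)T_i+(U_i^+-U_i-\Delta_i)B_i .
$$
Here $U_i^+=(U_i+\Delta_i)C_i$ with $C_i=(I+\Delta_i^\top\Delta_i)^{-1/2}$. This formula gives three estimates:

- The component of $U_i^+-U_i$ in the range of $U_i^+$ is $U_i^+(I-C_i)$. Its norm is at most $\nu_i^2/2$.
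- The orthogonal component has Gram matrix $I-C_i^2$. Its norm is at most $\nu_i$.
- We have $\|U_i^+-U_i-\Delta_i\|_F=\|C_i^{-1}-I\|_F\le\nu_i^2/2$.

The contribution of the orthogonal component is perpendicular to $U_i^+W_i$. Therefore
$$
\|W_{i-1}\|_F\le\sqrt{\|W_i\|_F^2+b^2\nu^2\nu_i^2}+\tfrac b2(1+\nu)\nu_i^2 .
$$
Using $\sqrt{(x+a)^2+y^2}\le\sqrt{x^2+y^2}+a$ for $a\ge0$, backward induction gives
$$
\|W_0\|_F\le b\nu^2+\tfrac b2(1+\nu)\nu^2 .
$$
This proves (12).

**Contraction.** Expanding the squared residual and using (10) and (12),
$$
g^+\le g-\mu\|G\|_F^2+\tfrac85\|\mathcal E\|_F\,2b\nu^2+\tfrac45b^2\nu^2(1+2\nu)^2\le g-\mu\|G\|_F^2+3\nu^2 .
$$
Since $\nu=\mu\|G\|_F$ and $\mu\le1/6$, (11) yields
$$
g^+\le g-\tfrac\mu2\|G\|_F^2\le\Big(1-\frac\mu{10\kappa^2}\Big)g .
$$
Finally, $\frac15\|\mathcal E\|_F^2\le g\le\frac45\|\mathcal E\|_F^2$ at every iterate. The decrease of $g$ therefore keeps the error at most $2\|\mathcal X^{(0)}-\mathcal X^\star\|_F\le\underline\sigma/4$. Induction proves the theorem. ∎

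### Proof of Corollary 9

Let $\mathbb B$ be the ball of radius $1/(4\sqrt N)$ around $\Theta^{(0)}$. On this ball, $\sum_i\|X_i-X_i^{(0)}\|_F\le1/4$.

**Smoothness.** On $\mathbb B$, every product of consecutive matrices $I\otimes L(X_j)$ with $j<N$, as in (2), has singular values in $[3/4,4/3]$. Telescoping shows that each right part $X^{\ge i}$ differs from its initial value by at most $\frac43\cdot\frac14\cdot\frac54$ in Frobenius norm. Thus $\|X^{\ge i+1}\|\le2$ for $i\ge1$, and $\|\mathcal E\|_F\le1$.

It follows that the first and second derivatives of $[\Theta]$ in any direction $\Delta$ have norms at most
$$
C\sum_i\|\Delta_i\|_F\qquad\text{and}\qquad C\Big(\sum_i\|\Delta_i\|_F\Big)^2 .
$$
Block triangular representations bound their ranks by $2r'$ and $3r'$, respectively. Hence, on $\mathbb B$,
$$
\|\nabla g\|_F\le C\sqrt N\|\mathcal E\|_F,\qquad\|\nabla^2g\|\le CN .
$$

**Lower bound on the gradient.** Put $Q_i=((X^{\le i})^\top X^{\le i})^{1/2}$ for $i<N$, and $Q_N=1$. The matrices $(I_d\otimes Q_{i-1})L(X_i)Q_i^{-1}$ form a left-orthogonal factorization of the same tensor. This change of variables alters the gradient norm by a factor of at most $16/9$. So (11) gives $\|\nabla g\|_F^2\ge g/(20\kappa^2)$ whenever $\Theta\in\mathbb B$ and $\|\mathcal E\|_F\le\underline\sigma/4$.

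**Contraction.** Write $g_t=g(\Theta^{(t)})$. Suppose that $\Theta^{(t)}$ lies within $1/(8\sqrt N)$ of $\Theta^{(0)}$ and that $g_t\le g_0$. For small enough $c$, the next step stays in $\mathbb B$, and
$$
g_{t+1}\le g_t-\tfrac\mu2\|\nabla g(\Theta^{(t)})\|_F^2\le\Big(1-\frac\mu{40\kappa^2}\Big)g_t .
$$
The same bounds give
$$
\|\Theta^{(t+1)}-\Theta^{(t)}\|_F\le18\kappa\big(\sqrt{g_t}-\sqrt{g_{t+1}}\big).
$$
The total distance travelled is thus at most $18\kappa\sqrt{g_0}\le18c/\sqrt N\le1/(8\sqrt N)$. This closes the induction. Comparing $g$ with $\|\mathcal E\|_F^2$ as before finishes the proof. ∎
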